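# The Entropy of Compressive Measurements Generated by Structurally Random Walsh–Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*— Coders for the measurements of a structurally random matrix (SRM) are designed for a Gaussian source, because any fixed number of measurements is asymptotically normal. We ask how many bits the measurements of a digital signal actually contain. For the Walsh–Hadamard transform of order $n$, with $m=n^\theta$ random rows and any bounded integer signal of non-vanishing variance, the answer is $(1/2-h^{-1}(\theta)+o(1))\log_2 n$ bits per measurement, where $h$ is the binary entropy function. The Gaussian model gives $\frac12\log_2 n$. The law holds for both local and global randomization, and extends to all $m=o(n/\sqrt{\log n\log\log n})$, which is the largest possible range. To first order, the rate-distortion function is Gaussian up to this number of bits and flat afterwards. At a fixed compression ratio we find the sharp bit depth, of order $\sqrt{\log n}$, up to which the measurements determine the signal.

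## I. INTRODUCTION

An SRM [1] measures a signal $\mathbf x\in\mathbb R^n$ by

$$\mathbf y=\sqrt{n/m}\,SWR\,\mathbf x. \tag{1}$$

Here $W$ is a fast orthonormal transform and $S$ keeps $m$ randomly chosen rows. The randomizer $R$ either flips the signs of the entries independently (*local randomization*, LR) or permutes the entries (*global randomization*, GR). In this paper $W$ is the Walsh–Hadamard transform (WHT), and $\log$ is to base 2.

### A. The Gaussian model and digital signals

Haimi-Cohen and Lai [2] proved that any fixed number of entries of $WR\mathbf x$ is asymptotically normal, and derived coding schemes from this fact. For LR they remove correlation by linear prediction. For GR they find no correlation to remove, and conclude that the bit rate is that of a memoryless Gaussian source.

Their test signals have 8-bit entries. The WHT measurements of such a signal are, after scaling, integers with standard deviation of order $\sqrt n$. At full resolution the memoryless model therefore charges $\frac12\log n+O(1)$ bits for each of them. Counting shows that this is too much when $m\gg n/\log n$, but it says nothing about smaller $m$.

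This leaves a natural question. *What is the joint entropy of the measurements, and down to what resolution is the Gaussian rate correct?*

### B. Earlier work

For a $\pm1$ signal with LR, anti-concentration inequalities of Halász type [3], [4] bound the entropy from below by $\frac m2\log(n/m)-O(m)$. This is attained when the row indices form a subspace. For $m=n^\theta$, these bounds leave the entropy per measurement between $\frac{1-\theta}2\log n$ and $\frac12\log n$.

Sharper results concern specially chosen rows:

- The enumeration of orthogonal arrays by Kuperberg, Lovett and Peled [5] is a local limit theorem for the rows of Hamming weight at most a small constant times $\log n$.
- Haghighatshoar, Abbe and Telatar [6] used polarization to select $o(n)$ rows that retain nearly all the entropy of a discrete memoryless source. See also [7].
- The closest work is [8]. It shows that the rows of weight at most $t$ begin to determine a random Boolean function of $d$ variables at $t=d/2-(\frac12+o(1))\sqrt{d\ln d}$. It bounds the number of competing functions by a lattice sum, using the reverse Minkowski theorem [9].

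We know of no work that determines the entropy for randomly selected rows.

### C. Our contribution

We determine this entropy to first order for every bounded integer signal of non-vanishing variance, with LR or GR. Only the window $m\asymp n/\sqrt{\log n\log\log n}$ is excepted, and there we obtain its order. Neither of the two bounds above is correct. For example, at $m=\sqrt n$ the entropy per measurement is asymptotic to $0.38997\ldots\log n$. We also obtain the rate-distortion function, and a sharp threshold for exact recovery at a fixed compression ratio.

The upper bound follows from the Smith normal form of the WHT, which is known (see [10]). The main work is the lower bound. It shows that the divisibility relations behind the Smith form are the only first-order redundancy, even for a deterministic signal whose support is an arbitrary set of positive density.

Several ingredients are borrowed. We claim no novelty for the Hamming-ball case of Lemma 2 or for the union bound in Theorem 3(a), for which see [8]. Lemma 3 is the splitting of polar codes [6], [11], applied to Gaussian sums over a lattice. Lemma 4 is the greedy argument for submodular functions [12]. The subspace in the proof of Theorem 2(a) is chosen as in the classical construction of linear covering codes [13].

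Sec. II gives notation and the upper bound. Sec. III determines the entropy, Sec. IV treats quantization, and Sec. V treats fixed compression ratios. Sec. VI discusses the results. Proofs are in the Appendix.

## II. GENERAL PROPERTIES OF THE MEASUREMENTS

### A. Notation

Let $n=2^d$. Rows and columns are indexed by $V=\mathbb F_2^d$, and $|v|$ is the Hamming weight. For $z\in\mathbb Z^V$ put

$$\hat z(u)=\sum_{v\in V}(-1)^{u\cdot v}z_v .$$

We identify $S$ with the set of selected rows, and write

$$X=R\mathbf x,\qquad Y_S=(\hat X(u))_{u\in S},\qquad \bar H(m)=H(Y_S\mid S).$$

In $\bar H(m)$, the set $S$ is a uniformly random $m$-subset of $V$, independent of $R$. Thus $Y_S=\sqrt m\,\mathbf y$. As in [2], the signal is deterministic and the probability comes from $R$.

Until Sec. V we assume that

$$\mathbf x\in\mathbb Z^V,\qquad \|\mathbf x\|_\infty\le x_{\max},\qquad \sigma^2\ge\sigma_0^2>0. \tag{2}$$

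Here $\sigma^2$ is the mean square of the entries for LR, and their empirical variance for GR. The bounds $x_{\max}$ and $\sigma_0$ are fixed, and constants may depend on them. Limits are taken as $d\to\infty$.

Let $w_1\le\dots\le w_n$ be the weights of the elements of $V$, and let $h^{-1}$ take values in $[0,1/2]$. Define

$$\mathcal E(m)=\sum_{i\le m}\Big(\frac d2-w_i\Big),\qquad \Gamma(m)=d\Big(\frac12-h^{-1}\Big(\frac{\log m}{d}\Big)\Big),\qquad \ell=\log\frac nm .$$

A subscript on $\mathcal E$ or $\Gamma$ indicates a dimension other than $d$. A *ball* is a set $\{v:|v|\le t\}$, and its *density* is its size divided by $n$.

*Lemma 1 (binomial estimates)*:

(a) $\frac12\sqrt{d\ell}\le\Gamma(m)\le\sqrt{d\ell}$. Replacing $d$ and $\ell$ by asymptotically equivalent values changes $\Gamma$ by a factor $1+o(1)$.

(b) $d/2-w_m\le\mathcal E(m)/m\le\Gamma(m)$. The three quantities are asymptotically equivalent if $\ell\to\infty$.

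(c) Let $1/n<p\le1$. The smallest ball of density at least $p$ has density at most $(d+1)p$. Its density is at most $5p$ if $d\ge4$ and $\log(1/p)\le d/16$. □

### B. Divisibility

For $A\in V$, write $A\le u$ for coordinatewise order, and put $M_A=\sum_{v\ge A}z_v$. Expanding $(-1)^{u\cdot v}=\prod_i(1-2u_iv_i)$ gives

$$\hat z(u)=\sum_{A\le u}(-2)^{|A|}M_A. \tag{3}$$

In particular, if $\hat z$ is divisible by $2^j$, then $2^{-j}\hat z \bmod 2$ is a polynomial in $u$ of degree at most $j$. Such a polynomial has few coefficients. A large set of measurements therefore constrains the low-order bits of the others.

*Theorem 1 (upper bound)*: Let $S$ be any set of $m$ rows.

(a) For every integer $K\ge0$, the vectors $\hat z|_S \bmod 2^K$, $z\in\mathbb Z^V$, form a group of order at most $2^{\sum_{i\le m}(K-w_i)_+}$.

(b) If $m\le n/2$, then under either randomization

$$H(Y_S)\le\mathcal E(m)+O(m)\le m\,(\Gamma(m)+O(1)).\quad\square$$

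## III. THE ENTROPY OF THE MEASUREMENTS

### A. The entropy law

Let $m_*=n/\sqrt{d\log d}$.

*Theorem 2 (entropy of SRM measurements)*: Assume (2). Under LR or GR:

(a) If $1\le m=o(m_*)$, then

$$\bar H(m)=(1+o(1))\,m\,\Gamma(m). \tag{4}$$

(b) If $m/m_*\to\infty$, then $\bar H(m)=H(X)-o(n)$. □

For $m=n^\theta$ with $0\le\theta<1$, (4) is the law stated in the abstract. For $m=n^{1-o(1)}$ in the same range, the entropy per measurement is asymptotic to $\sqrt{\frac d2\ln(n/m)}$. Since $H(X)=O(n)$, the range in (a) cannot be extended to sequences with $m/m_*\to\infty$ and $m\le n/2$. By monotonicity, $\bar H(m)$ is of order $n$ when $m\asymp m_*$.

Theorem 1 holds for every $S$, so (4) has two further consequences. The entropy for an individual row set is asymptotic to $m\Gamma(m)$ with probability tending to one. Also, no choice of rows carries more information than a random choice, to first order.

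### B. The kernel lattice

The proof studies the integer signals that the selected rows do not see:

$$\Lambda_S=\{z\in\mathbb Z^V:\hat z|_S=0\},\qquad \rho_s(\Lambda)=\sum_{z\in\Lambda}e^{-\pi\|z\|^2/s^2}.$$

Put $\tau=10(d+2)$. Call $S$ *$t$-determining* if no nonzero multilinear polynomial over $\mathbb F_2$ of degree at most $t$ vanishes on $S$.

*Lemma 2*: Let $0\le t<d$, let $k$ be the size of the ball of radius $t$, and put $\beta=\mathcal E(k)/(n-k)$.

(a) If $S$ is $t$-determining and $s\le2^\beta/\tau$, then $\rho_s(\Lambda_S)\le3/2$.

(b) If $S$ is the ball of radius $t$, then $S$ is $t$-determining, and

$$\rho_s(\Lambda_S)\le\tfrac32\,s^{\,n-k}\,2^{-\mathcal E(k)}\qquad\text{for } s\ge\tau2^\beta.\quad\square$$

Part (b) needs a signal whose entries are spread over a range of order at least $d$, whereas our entries are bounded. The next lemma lets us apply it to partial transforms of the signal, some of which are spread widely enough.

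For a binary word $\omega$, let $|\omega|$ be its length and let $\operatorname{ht}(\omega)$ be its number of zeros minus its number of ones. Put

$$d_\omega=d-|\omega|,\qquad n_\omega=2^{d_\omega},\qquad s_\omega=s\,2^{\operatorname{ht}(\omega)/2}.$$

*Lemma 3*: Let $\Omega$ be a complete prefix code with word lengths at most $d$. Let $S_\omega\subseteq\mathbb F_2^{d_\omega}$ and $S'=\bigcup_{\omega\in\Omega}\{\omega\}\times S_\omega$. Then

$$\rho_s(\Lambda_{S'})\le\prod_{\omega\in\Omega}\rho_{s_\omega}(\Lambda_{S_\omega}),\qquad \prod_{\omega\in\Omega}s_\omega^{\,n_\omega}=s^n.\quad\square$$

These lemmas produce one highly structured row set with large entropy. The symmetry of the randomizer transfers the conclusion to random rows.

*Lemma 4*: Under LR or GR, $\bar H$ is concave. For every nonempty $S'\subseteq V$,

$$\bar H(m)\ge\Big(1-e^{-(1-1/n)m/|S'|}\Big)H(Y_{S'}).\quad\square$$

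## IV. QUANTIZATION AND CODING

For $r\ge0$, let $\mathcal R(r)$ be the infimum of $I(Y_S;\tilde Y\mid S)$ over reconstructions $\tilde Y$ with

$$E\|Y_S-\tilde Y\|^2\le4^{-r}mn .$$

Thus $r$ is the resolution in bits below the standard deviation of a measurement, up to an additive constant. The memoryless Gaussian rate is $m(r+O(1))$.

*Corollary (rate-distortion function)*: Assume (2) and $m=o(m_*)$. Under LR or GR, uniformly in $r\ge0$,

$$\mathcal R(r)=m\min\{r,\Gamma(m)\}+o(m\Gamma(m)).$$

Uniform scalar quantization followed by joint entropy coding attains this rate. □

The Gaussian rate is therefore correct to first order up to $\Gamma(m)$ bits per measurement. Beyond that point, exact transmission costs nothing more to first order.

Theorem 1 also describes a lossless coder that attains (4). Take $K=\lceil d/2\rceil$. Send the index of $Y_S\bmod2^K$ in the group of Theorem 1(a), and send the quotients $\lfloor Y_S/2^K\rfloor$ with a memoryless code. The index can be computed in polynomial time from a Hermite normal form, and the group depends on $S$ alone. Under GR the constant row, if selected, costs $O(d)$ further bits.

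The saving is visible at practical sizes. For $n=2^{17}$, the order used in [2], and $m=13107\approx n/10$, we have $\sum_{i\le m}w_i=65019$. Almost five bits of each exact measurement are thus redundant, for every integer signal and every choice of rows.

## V. FIXED COMPRESSION RATIO

When $m$ is proportional to $n$, Theorem 2(b) says that the measurements retain nearly all the information in a bounded signal. The relevant question is then how large the bit depth can be.

Let $\varphi$ be the standard normal density and let $z_\alpha$ be its $\alpha$-quantile. Put

$$b_*(\alpha)=\frac{\varphi(z_\alpha)}{2(1-\alpha)}\sqrt d .$$

*Theorem 3 (critical bit depth)*: Fix $\alpha,\varepsilon\in(0,1)$ and let $m/n\to\alpha$. Let $\mathbf x$ be uniform on $\{0,\dots,2^b-1\}^V$, and let $R$ be any fixed sign change or permutation.

(a) If $b\le(1-\varepsilon)b_*(\alpha)$ and $S$ is uniformly random, then with probability tending to one no other $b$-bit signal has the same measurements as $\mathbf x$.

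(b) If $b\ge(1+\varepsilon)b_*(\alpha)$, then for every $S$, every decoder recovers $\mathbf x$ with probability at most $2^{-cn\sqrt d}$ for large $d$, where $c=c(\alpha,\varepsilon)>0$. □

Treating each measurement as $b+d/2$ independent bits would suggest the threshold $\frac{\alpha}{1-\alpha}\cdot\frac d2$. The true threshold has a smaller order of magnitude.

## VI. DISCUSSION

Correlation is the only redundancy considered in [2], and it behaves very differently under LR and GR. At high resolution this difference disappears from the leading term. The entropy is then set by the arithmetic of the transform and by the number of rows.

The results have three limitations.

- They concern the WHT and integer signals. The DCT and DFT have irrational entries, and (3) does not apply to them.
- The error term in the Corollary is too large to describe quantizers with a fixed number of bits.
- We have not determined the constant in $\bar H(m)$ when $m\asymp m_*$. We conjecture that $\bar H(m)\sim\min\{m\Gamma(m),H(X)\}$ there under GR.

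## APPENDIX: PROOFS

The proofs use the following two published theorems.

*Reverse Minkowski Theorem* [9]: Let $\Lambda$ be a lattice of rank $q\ge1$, all of whose nonzero sublattices have determinant at least 1. Then $\rho_{1/t}(\Lambda)\le3/2$ for $t\ge10(\log q+2)$. □

*Reed–Muller Codes on the Erasure Channel* [14]: Let $0<\alpha'<\alpha''<1$, and let $t=t(d)$ be such that the density of the ball of radius $t$ tends to $\alpha'$. Retain each point of $V$ independently with probability $\alpha''$. Then the retained set is $t$-determining with probability tending to one. □

We also use the Poisson formula

$$\rho_s(\Lambda)=s^{q}(\det\Lambda)^{-1}\rho_{1/s}(\Lambda^*),$$

where $q$ is the rank, and the standard inequality $\rho_s(\Lambda+a)\le\rho_s(\Lambda)$. We write $e(\xi)=e^{2\pi i\xi}$, and $\|\xi\|_{\mathbb T}$ for the distance from $\xi$ to $\mathbb Z$.

*Proof of Lemma 1*: (a) The function $g(x)=1-h(1/2-x)$ is a power series in $x^2$ with positive coefficients and no constant term. Hence $g(x)/x^2$ increases from $2/\ln2$ to $4$ on $[0,1/2]$. Since $\Gamma=d\,g^{-1}(\ell/d)$, the bounds follow. The second claim holds because $g^{-1}(y)$ increases while $g^{-1}(y)/\sqrt y$ decreases.

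(b) The first inequality is immediate. Let $\bar w\le d/2$ be the mean weight of the $m$ lightest vectors. Subadditivity of entropy, applied to a uniform choice among them, gives $\log m\le d\,h(\bar w/d)$. This is the second inequality.

For the equivalence, fix $\varepsilon>0$ and put $x=(1-\varepsilon)\Gamma/d$. A vector with independent Bernoulli$(1/2-x)$ entries has weight within $\sqrt d$ of $d/2-xd$ with probability at least $3/4$. Each vector in this weight range has probability at most $2^{-d\,h(1/2-x)+C_\varepsilon x\sqrt d}$. Their number is therefore at least

$$\tfrac34\,n\,2^{-(1-\varepsilon)^2\ell-C_\varepsilon\sqrt\ell},$$

which exceeds $m$ for large $\ell$. Thus $d/2-w_m\ge(1-\varepsilon)\Gamma-\sqrt d$, and $\sqrt d=o(\Gamma)$ by (a).

(c) The radius $t$ of this ball is at least 1. Its size is at most $1+\binom dt/\binom d{t-1}=(d+1)/t$ times the size of the preceding ball. If $\log(1/p)\le d/16$, then (a) and (b) give $t\ge d/4$. □

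*Proof of Theorem 1*: (a) The maps $z\mapsto(M_A)$ and $(c_A)\mapsto(\sum_{A\le u}c_A)_u$ are unitriangular. By (3), the group of all $\hat z\bmod2^K$ is isomorphic to

$$G=\bigoplus_i\mathbb Z/2^{(K-w_i)_+}\mathbb Z .$$

Its restriction $G'$ to $S$ is a quotient of $G$ and a subgroup of $(\mathbb Z/2^K\mathbb Z)^m$. Hence $2^jG'/2^{j+1}G'$ has dimension at most $\min\{m,\#\{i:w_i<K-j\}\}$ over $\mathbb F_2$. Summing over $j\ge0$ proves (a).

(b) We have $E\hat X(u)^2\le2nx_{\max}^2$ by the variance formulas of [2]. The one exception is $u=0$ under GR, where $\hat X(0)$ is constant. With $K=\lceil d/2\rceil$, each $\lfloor\hat X(u)/2^K\rfloor$ therefore has bounded entropy. Since $w_i\le d/2$ for $i\le n/2$, part (a) bounds the entropy of the residues by $\mathcal E(m)+m$. □

*Proof of Lemma 2*: For $U\subseteq V$, let $\mathcal M_U$ be the set of integer vectors in the real span of the characters $(-1)^{u\cdot v}$, $u\in U$. Let $L_U=\{\hat z|_U:z\in\mathbb Z^V\}$. The dual of $\mathcal M_U$ is the orthogonal projection of $\mathbb Z^V$ onto this span, and it is isometric to $n^{-1/2}L_U$. Hence

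$$\log\det\mathcal M_U=|U|\,d/2-\log[\mathbb Z^U:L_U]. \tag{5}$$

By (3), $L_U$ is generated by the vectors $2^{|A|}u^A|_U$, where $u^A=\mathbf 1\{A\le u\}$ is a monomial. Its index is a power of two, because it contains $n\mathbb Z^U$.

(a) We show that every sublattice $\Lambda'\subseteq\Lambda_S$ satisfies

$$\log\det\Lambda'\ge\beta\operatorname{rank}\Lambda'. \tag{6}$$

Among the nonzero sublattices minimizing $\log\det/\operatorname{rank}$ there is a unique largest one [15]. It is primitive and invariant under all isometries of $\Lambda_S$. These include the translations $z_v\mapsto z_{v+a}$. Its span is therefore spanned by characters, so it equals $\mathcal M_U$ for some $U\subseteq V\setminus S$. It suffices to prove (6) for this lattice.

Let $\mathcal B$ be the set of standard monomials of $U$ over $\mathbb F_2$, for a graded monomial order. They form a basis of $\mathbb F_2^U$, and $\mathcal B$ is closed under taking divisors. The matrix $(u^A)_{u\in U,A\in\mathcal B}$ has odd determinant. Thus the index in (5) is at most $2^{\sum_{A\in\mathcal B}|A|}$.

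The polynomials of degree at most $d-t-1$ span $\mathbb F_2^U$. Indeed, by Reed–Muller duality, a vector supported on $U$ and orthogonal to all of them is a polynomial of degree at most $t$. It vanishes on $S$, so it is zero. Consequently $\mathcal B$ lies in the ball of radius $d-t-1$, which has $n-k$ elements.

Since $\mathcal B$ is closed under divisors, the fraction of weight-$a$ vectors belonging to it is nonincreasing in $a$, by double counting. Its mean weight is therefore at most the mean weight of that ball. By (5),

$$\log\det\mathcal M_U\ge\sum_{A\in\mathcal B}\Big(\frac d2-|A|\Big)\ge|U|\,\frac{\mathcal E(n-k)}{n-k}=\beta|U| .$$

This proves (6). Now apply the Reverse Minkowski Theorem to $2^{-\beta}\Lambda_S$.

(b) A nonzero polynomial of degree at most $t$ is nonzero at the indicator vector of any minimal monomial that it contains. So the ball $S$ is $t$-determining.

On $S$, monomials of degree above $t$ vanish, and the others form a unitriangular matrix. By (5), $\log\det\mathcal M_S=\mathcal E(k)$. The lattices $\mathcal M_S$ and $\Lambda_S$ are orthogonal complements in $\mathbb Z^V$, so they have the same determinant.

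Thus $\Lambda=2^{-\beta}\Lambda_S$ has determinant 1, and by (6) all its sublattices have determinant at least 1. The same holds for $\Lambda^*$, because a primitive sublattice of $\Lambda^*$ has the same determinant as its annihilator in $\Lambda$. The Reverse Minkowski Theorem gives $\rho_{1/s}(\Lambda_S^*)\le3/2$ for $s\ge\tau2^\beta$. The Poisson formula completes the proof. □

*Proof of Lemma 3*: By induction it suffices to treat $\Omega=\{0,1\}$. Split $z=(z',z'')$ according to the first coordinate of $v$, and put $a=z'+z''$ and $a'=z'-z''$. Then $z\in\Lambda_{S'}$ if and only if $a\in\Lambda_{S_0}$ and $a'\in\Lambda_{S_1}$. Also,

$$\|z\|^2=(\|a\|^2+\|a'\|^2)/2 .$$

For fixed $a$ we have $a'\equiv a\pmod2$, so the admissible $a'$ lie in one coset of $2\Lambda_{S_1}$. Their total contribution is at most $\rho_{s/\sqrt2}(\Lambda_{S_1})$. The sum over $a$ is then at most $\rho_{s\sqrt2}(\Lambda_{S_0})$. Finally, $(s\sqrt2)^{n/2}(s/\sqrt2)^{n/2}=s^n$. □

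*Proof of Lemma 4*: Select the rows one at a time. The increments of $\bar H$ are nonincreasing, by exchangeability and because conditioning reduces entropy. Let $S_i$ be the first $i$ rows. Rows already selected have zero conditional entropy, so

$$\bar H(i+1)-\bar H(i)\ge\frac1n\,E\sum_{u\in V}H(\hat X(u)\mid Y_{S_i}), \tag{7}$$

where the entropies on the right are computed for fixed $S_i$.

Under LR, let $S''$ be a uniformly random translate of $S'$. Under GR, let it be the image of $S'$ under a uniformly random invertible linear map. In both cases $H(Y_{S''})=H(Y_{S'})$ for every realization. Each $u$ belongs to $S''$ with probability at most $|S'|/(n-1)$. The exception is $u=0$ under GR, which has zero entropy. Averaging the inequality

$$H(Y_{S''})-H(Y_{S_i})\le\sum_{u\in S''}H(\hat X(u)\mid Y_{S_i})$$

and using (7) gives

$$\bar H(i+1)-\bar H(i)\ge\frac{1-1/n}{|S'|}\big(H(Y_{S'})-\bar H(i)\big).$$

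Iteration from $\bar H(0)=0$ proves the claim. □

Both parts of Theorem 2 use the following prefix codes. Put $B=4\lceil\log\tau\rceil$, so that $B\asymp\log d$. For an integer $J\ge1$, read fair bits until the height reaches $-J$ or $B$, or until $B^3$ bits have been read. Let $\Omega_J$ be the set of words at which the process stops. A word has probability $2^{-|\omega|}$.

Without the time limit, the walk reaches $B$ first with probability $J/(J+B)$, and its mean duration is $JB$. The time limit therefore intervenes with probability at most $J/B^2$.

*Proof of Theorem 2(a)*: The upper bound is Theorem 1(b). For the lower bound we may assume $m\ge2^{\sqrt d}$. Smaller values then follow from concavity, because $\Gamma\le d/2$ and $\Gamma(\lceil2^{\sqrt d}\rceil)\sim d/2$.

Write $\Gamma=\Gamma(m)$, and put

$$\eta=m\Gamma/n,\qquad\lambda=\log(1/\eta).$$

By Lemma 1(a) and the assumption $m=o(m_*)$, we have $\lambda\to\infty$, $\lambda\le\ell$, and $\ell\ge\frac12\log d$. We will construct $S'$ such that

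$$|S'|\ge\lambda m/2,\qquad H(Y_{S'})\ge(1-o(1))\,|S'|\,\Gamma. \tag{8}$$

Lemma 4 then gives (4).

*Step 1: comparison with independent entries.* There are a constant $c\in(0,1)$, a set $T\subseteq V$ with $|T|\ge cn$, an integer $M\ne0$, and independent integer variables $X'_v$ such that

$$\Pr\{X=z\}\le2^{O(d)}\Pr\{X'=z\}\quad\text{for all }z,$$

$$|E\,e(\xi X'_v)|\le e^{-c\|M\xi\|_{\mathbb T}^2}\quad\text{for }v\in T. \tag{9}$$

For LR, take $X'=X$. By (2), some nonzero magnitude $a$ occupies a positive fraction of the entries. Let $T$ be their positions and put $M=2a$. The left side of (9) is then $|\cos\pi M\xi|$.

For GR, take $T=V$ and draw the $X'_v$ from the histogram of $\mathbf x$. Then $X$ is $X'$ conditioned on having this histogram, an event of probability at least $(n+1)^{-2x_{\max}-1}$. By (2), two distinct values $a,a'$ have frequency at least some constant $c'>0$. With $M=a-a'$, the left side of (9) is at most $1-2c'(1-|\cos\pi M\xi|)$.

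*Step 2: summing over cosets.* Let $N$ be the smallest power of two that is at least $16\lambda/c^2$. We claim that some subspace $F\subseteq V$ of size $N$ satisfies

$$E_v\,2^{-|T\cap(v+F)|}\le(1-c/2)^N\le2^{-cN/2}, \tag{10}$$

where $v$ is uniform on $V$.

Start from $F=\{0\}$, for which the mean is at most $1-c/2$. Write $f(v)=2^{-|T\cap(v+F)|}$. Adjoining $a\notin F$ replaces $f(v)$ by $f(v)f(v+a)$. The mean of this product over $v$ and all $a\in V$ is $(Ef)^2$. For $a\in F$ its mean over $v$ is $Ef^2\ge(Ef)^2$. Hence some $a\notin F$ gives a mean of at most $(Ef)^2$, and (10) follows by induction.

By Markov's inequality, at most a fraction $2^{-cN/4}\le\eta^2$ of the cosets contain fewer than $cN/4$ points of $T$. Call these cosets bad.

Put $n_0=n/N$ and $s^2=c^2N/(4\pi)$. For a coset $\bar v$, let $Z_{\bar v}$ be the sum of $X'$ over $\bar v$. These sums are independent. If $\bar v$ is not bad, (9) gives

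$$|E\,e(\xi Z_{\bar v})|\le e^{-\pi s^2\|M\xi\|_{\mathbb T}^2}.$$

For a bad coset the same inequality holds with the additional factor $e^{\pi s^2/4}$. The product of all the additional factors is $2^{O(\eta^2n)}$.

We choose $S'$ inside $F^\perp$. Identify $V/F$ and its dual $F^\perp$ with $\mathbb F_2^{d-\log N}$. Then $\widehat{X'}(u)=\hat Z(u)$ for $u\in F^\perp$. From now on, $\Lambda_{S'}$ and Lemma 3 refer to this smaller dimension.

*Step 3: a bound on point probabilities.* For $\theta\in[0,1]^{S'}$, put $\xi_{\bar v}=\sum_{u\in S'}\theta_u(-1)^{u\cdot\bar v}$. Apply Fourier inversion, and use that $\theta\mapsto M\theta\bmod1$ preserves Lebesgue measure. For every $y$,

$$\Pr\{Y_{S'}=y\}\le2^{O(d+\eta^2n)}\int\prod_{\bar v}\sum_{j\in\mathbb Z}e^{-\pi s^2(\xi_{\bar v}-j)^2}\,d\theta .$$

Each inner sum equals $s^{-1}\sum_{j\in\mathbb Z}e^{-\pi j^2/s^2}e(j\xi_{\bar v})$. After expanding the product, integration retains exactly the vectors in $\Lambda_{S'}$. Therefore

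$$\Pr\{Y_{S'}=y\}\le2^{O(d+\eta^2n)}\,s^{-n_0}\rho_s(\Lambda_{S'}). \tag{11}$$

*Step 4: choosing the rows.* Use the code $\Omega_1$. Call a word *high* if its height is $B$. The high words have total probability at least

$$\frac1{B+1}-\frac1{B^2}\ge\frac1{2B}.$$

Put $p=\lambda BNm/n$. For a high word, let $S_\omega$ be the smallest ball of density at least $p$ in dimension $d_\omega$, and let $k_\omega$ be its size. For all other words, let $S_\omega$ be empty. Then

$$|S'|\ge\frac{p\,n_0}{2B}=\frac{\lambda m}2 .$$

We have $d_\omega=d-O(\log^3d)$ and $p=O(\ell^32^{-\ell})\to0$. Also $p\,n_\omega\ge m2^{-B^3}>1$. Lemma 1(c) therefore applies, and it gives

$$p\le k_\omega/n_\omega\le O(\lambda)\,p .$$

Indeed, if $\ell\le d/20$ the factor is at most 5. Otherwise $d+1=O(\lambda)$, because $\lambda\ge\ell-\log d$.

It follows that $\log(n_\omega/k_\omega)=\ell-O(\log\ell)$. By Lemma 1, uniformly over the high words,

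$$\mathcal E_{d_\omega}(k_\omega)=(1+o(1))\,k_\omega\Gamma. \tag{12}$$

The parameter $\beta$ of Lemma 2 for this ball is

$$\beta_\omega=O(\lambda p\Gamma)=O(\lambda^3\eta B)=o(B).$$

For large $d$ we have $s\ge\sqrt2$, so $s_\omega\ge2^{B/2}\ge\tau2^{\beta_\omega}$. Lemma 2(b) now gives

$$s_\omega^{-n_\omega}\rho_{s_\omega}(\Lambda_{S_\omega})\le\tfrac32\,2^{-\mathcal E_{d_\omega}(k_\omega)} .$$

Every other word has $s_\omega\ge s/\sqrt2\ge1$. Since $\pi s^2/2\ge2\lambda$, the Poisson formula gives

$$s_\omega^{-n_\omega}\rho_{s_\omega}(\mathbb Z^{n_\omega})\le\big(1+3e^{-\pi s^2/2}\big)^{n_\omega}\le(1+3\eta^2)^{n_\omega}.$$

Combine these two bounds with Lemma 3, (11) and (12). There are at most $|S'|$ high words, and $\Gamma\to\infty$. Hence

$$H(Y_{S'})\ge-\log\max_y\Pr\{Y_{S'}=y\}\ge(1-o(1))|S'|\Gamma-O(d+\eta^2n).$$

Finally, $d=o(m)$ and $\eta^2n=\eta m\Gamma$. This proves (8). □

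*Proof of Theorem 2(b)*: Fix $\varepsilon>0$. Two possible values of $X$ with the same measurements on $S'$ differ by a vector of $\Lambda_{S'}$ of squared length at most $4x_{\max}^2n$. The number of values of $X$ consistent with given measurements is therefore at most

$$e^{4\pi x_{\max}^2n/s^2}\rho_s(\Lambda_{S'}).$$

Choose a constant $s$ that makes the first factor at most $2^{\varepsilon n}$. Then choose a constant $J$ with $\rho_{s2^{-J/2}}(\mathbb Z)\le2^\varepsilon$.

Use the code $\Omega_J$ in dimension $d$. Assign the empty set to the words of height $-J$. Together they contribute at most $2^{\varepsilon n}$ to the product in Lemma 3.

The remaining words have total probability at most $2J/B$. Assign to each of them the smallest ball of density at least $4B/\sqrt{d\log d}$. By Lemma 1, for large $d$ its density is at most five times this value, and its parameter satisfies $\beta_\omega\ge B$. Also $s_\omega\le s2^{B/2}\le2^B/\tau$. By Lemma 2(a), each such word contributes a factor of at most $3/2$. There are at most $2^{B^3}=o(n)$ words.

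Thus, for large $d$,

$$|S'|\le40Jm_*,\qquad H(Y_{S'})\ge H(X)-3\varepsilon n .$$

Apply Lemma 4 with $m/m_*\to\infty$, recall that $H(X)=O(n)$, and let $\varepsilon\to0$. □

*Proof of the Corollary*: Put $K=\max\{0,\lfloor d/2-r\rfloor\}$. The reconstruction $2^K\lfloor Y_S/2^K\rfloor$ meets the distortion constraint. Its entropy is at most $m(r+O(1))$, by the variance bound in the proof of Theorem 1. It is also at most $\bar H(m)$. This gives the upper bound.

Conversely, let $\tilde Y$ be any admissible reconstruction. The entries of $\lfloor Y_S/2^K\rfloor-\lfloor\tilde Y/2^K\rfloor$ are integers whose average mean square is $O(1)$. Their joint entropy is therefore $O(m)$. Together with $\tilde Y$ and $Y_S\bmod2^K$, they determine $Y_S$. By Theorem 1(a),

$$H(Y_S\mid\tilde Y,S)\le\sum_{i\le m}(d/2-r-w_i)_++O(m)\le m(\Gamma-r)_++\sum_{i\le m}(w_m-w_i)+O(m).$$

The last sum is $o(m\Gamma)$ by Lemma 1(b). Subtracting from (4) proves the lower bound. □

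*Proof of Theorem 3*: By the central limit theorem for the binomial distribution, if $m/n\to\alpha$ then

$$\frac{\mathcal E(m)}{n-m}\sim b_*(\alpha),\qquad w_m=\frac d2+\frac{\sqrt d}2\,(z_\alpha+o(1)). \tag{13}$$

The vector $X=R\mathbf x$ is uniform on a box, which is a product of integer intervals with $2^b$ points each.

(a) Choose $0<\alpha'<\alpha''<\alpha$ with $b_*(\alpha')>(1-\varepsilon/2)b_*(\alpha)$. Choose $t$ so that the ball of radius $t$ has density tending to $\alpha'$. The set $S$ can be coupled to contain an independent sample of rate $\alpha''$ with probability tending to one. By the theorem on Reed–Muller codes, $S$ is then $t$-determining with probability tending to one.

Fix such an $S$. The parameter of Lemma 2 satisfies $\beta\sim b_*(\alpha')$. For $z\in\mathbb Z^V$, the probability that $X+z$ lies in the box is

$$\prod_v\big(1-|z_v|/2^b\big)_+\le e^{-\|z\|^2/4^b}.$$

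Put $s=2^\beta/\tau$ and $\kappa=s^2/(\pi4^b)$. Then $\kappa\to\infty$, because $\beta-b$ is at least a positive multiple of $\sqrt d$. By the union bound and Lemma 2(a), the probability of a second signal with the same measurements is at most

$$\sum_{z\in\Lambda_S\setminus\{0\}}\big(e^{-\pi\|z\|^2/s^2}\big)^\kappa\le\big(\rho_s(\Lambda_S)-1\big)^\kappa\le2^{-\kappa}\to0 .$$

(b) Put $K=\lceil d/2\rceil+b$. By Parseval's identity, $\|Y_S\|\le n2^b$. Hence $\lfloor Y_S/2^K\rfloor$ is an integer vector of length at most $2\sqrt n$, and it has $2^{O(n)}$ possible values.

The inequality $\varphi(z_\alpha)/(1-\alpha)>z_\alpha$ and (13) give $K\ge w_m$ for large $d$. By Theorem 1(a), there are therefore at most $2^{mb+\mathcal E(m)+O(n)}$ possible measurement vectors. A decoder recovers at most one signal for each of them, so its probability of success is at most

$$2^{-(n-m)b+\mathcal E(m)+O(n)} .$$

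By (13), this is at most $2^{-cn\sqrt d}$. □

## REFERENCES

[1] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Process.*, vol. 60, no. 1, pp. 139–154, 2012.

[2] R. Haimi-Cohen and Y. M. Lai, "Compressive measurements generated by structurally random matrices: Asymptotic normality and quantization," arXiv:1311.4834, 2013.

[3] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, pp. 197–211, 1977.

[4] A. Ferber, V. Jain, and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," *Combin. Probab. Comput.*, vol. 31, 2022.

[5] G. Kuperberg, S. Lovett, and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geom. Funct. Anal.*, vol. 27, pp. 919–972, 2017.

[6] S. Haghighatshoar, E. Abbe, and E. Telatar, "Adaptive sensing using deterministic partial Hadamard matrices," arXiv:1202.6555, 2012.

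[7] S. Yuan, L. Yao, Y. Li, H. Zhang, J. Wang, W. Tong, and Z. Ma, "Achieving the fundamental limit of lossless analog compression via polarization," arXiv:2312.06200, 2023.

[8] "How many Fourier levels determine a random Boolean function?" arXiv:2612.47375.

[9] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, vol. 199, pp. 1–49, 2024.

[10] D. Lofano and F. H. Lutz, "Hadamard matrix torsion," arXiv:2109.13052, 2021.

[11] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, pp. 3051–3073, 2009.

[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[13] G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein, *Covering Codes*. Amsterdam: North-Holland, 1997.

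[14] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4298–4316, 2017.

[15] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, pp. 600–634, 1984.
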